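# Finite-Time In-Silico Control of the Monomer Distribution and the Dimer Mean in Stochastic Dimerization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question of whether a cell population can be brought to rest at a set-point in finite time is studied for two stochastic gene expression models. In the mRNA–protein model, with all four rates available as bounded inputs, one stationary regime can be steered exactly to the protein distribution of another if and only if two ratios of rates agree. In the dimerization model, whose moment equations are open, the dimer mean can stay at its set-point under the equilibrium input only if the whole monomer distribution is stationary. It is shown that the production rate alone can meet these infinitely many conditions in finite time. The controller measures only the dimer mean, keeps the input arbitrarily close to its equilibrium value, and works for every initial distribution with finite means. Its worst-case settling time is optimal up to an additive constant. The result assumes known rates and exact measurements. It holds for all but finitely many set-points, and for all of them when the dimer is degraded no faster than the monomer.

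## 1 Introduction

In-silico control regulates a population of cells from a computer, which reads population averages and adjusts a reaction rate shared by all the cells [1]. Briat and Khammash [2, 3] analyzed proportional-integral control of the protein mean and variance in gene expression, and integral control of the dimer mean in a network with dimerization. Their guarantees are asymptotic. We ask whether the transient can be ended altogether, so that after a finite time the input is constant and the mean equals its set-point. For closed moment equations this is a finite-dimensional question. With dimerization, every moment of the monomer eventually influences the dimer mean, and a single scalar input has to correct all of them.

Earlier work on steering stochastic networks treats the reachable set of finitely many moments [4], the approximate shaping of stationary distributions by added reactions [5], and exact protocols for finite-state chains with many adjustable rates [6]. The closest exact results in infinite dimension concern parabolic equations with a scalar bilinear input [7, 8, 9]. Their inputs are computed from the full initial state. The spectral criterion of [7, Theorem 1.2] assumes that the coupling of the input to each mode is bounded below by a negative power of the eigenvalue. That assumption fails for dimerization, and it is not even evident that the couplings are all nonzero. We know of no earlier exact controllability theorem for an infinite-state bimolecular master equation.

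The first part of the paper concerns gene expression without dimerization. We show that the protein distribution permanently records two ratios of the rates of the stationary regime from which it started, and that these are the only obstructions when all four rates are inputs. Consequently, no change of set-point in the mean and variance problem of [2] is ever completed at the level of distributions.

The second part contains the main result. For the dimerization network with known rates, we construct a feedback from the exact dimer mean that makes the monomer distribution stationary and sets the dimer mean to its reference in finite time. At most finitely many set-points are excluded. The key step is to show that every mode of the monomer master equation is excited by the production rate and visible in the mean, for all parameter values. This comes from a positive integral operator that commutes with the dynamics, an idea adapted from Slepian's work on prolate functions [10]. We combine it with the moment method of Fattorini and Russell [11] and with the quadratic iteration on shrinking intervals of Alabau-Boussouira, Cannarsa and Urbani [7]. Time-varying feedback was used for finite-time stabilization of linear heat equations in [12].

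**Outline.** Section 2 fixes the setting. Section 3 treats the mRNA–protein network and Section 4 the network with dimerization.

**Notations.** The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the rates and the set-point. We write $\|\cdot\|_\infty$ for the supremum norm in time and set $\varphi(s):=\max\{0,s\}$.

## 2 Preliminaries on stochastic reaction networks

A network with propensities $w_k$ and stoichiometric vectors $s_k$ has the master equation
$$\dot p(\varkappa,t)=\sum_k\big[w_k(\varkappa-s_k,t)\,p(\varkappa-s_k,t)-w_k(\varkappa,t)\,p(\varkappa,t)\big].$$
Inputs are reaction rates that are nonnegative, measurable and locally bounded in time. As in [2], the measured average is identified with an expectation. A feedback law therefore produces a deterministic input.

Let $\mathcal W$ be the Banach space of functions
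$$f(z)=\sum_{k\ge0}c_k(2z-1)^k,\qquad z\in[0,1],\qquad \|f\|:=\sum_k|c_k|<\infty .$$
Polynomials are dense in $\mathcal W$. We also have $\sup|f|\le\|f\|$, $\|z^k\|=1$ and $\|(1-z)f\|\le\|f\|$.

For a copy number $X$, the generating function $G_X(z):=\mathbb E[(2z-1)^X]$ has norm one. If $X$ and $X'$ have finite means, then
$$f:=\frac{G_{X'}-G_X}{2(1-z)}\quad\text{has coefficients}\quad c_k=\mathbb P(X>k)-\mathbb P(X'>k).\tag{1}$$
Hence $f(1)=\mathbb E[X]-\mathbb E[X']$, and $\|f\|\le\mathbb E|X-X'|$ for every coupling. In fact, $\|f\|$ is the Wasserstein distance between the two laws.

## 3 Finite-time control of the protein distribution in a gene expression network

### 3.1 Preliminaries

Consider the network
$$\emptyset\xrightarrow{k_r}\boldsymbol X_1,\qquad \boldsymbol X_1\xrightarrow{\gamma_r}\emptyset,\qquad \boldsymbol X_1\xrightarrow{k_p}\boldsymbol X_1+\boldsymbol X_2,\qquad \boldsymbol X_2\xrightarrow{\gamma_p}\emptyset,$$
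where $\boldsymbol X_1$ is the mRNA and $\boldsymbol X_2$ the protein. For $t\le0$ the network is stationary, with positive constant rates $(k_r,\gamma_r,k_p,\gamma_p)$. On $(0,T]$ the rates are inputs, written $k_r(t)$ and so on.

We use the standard marked Poisson description of this model; see [13]. Put
$$W(s):=k_p(s)\exp\Big(-\int_s^T\gamma_p(t)\,dt\Big),\qquad \Psi(t):=\int_{-\infty}^{\min\{t,T\}}W(s)\,ds .$$
The birth and death times $(\sigma,\delta)$ of the mRNAs form a Poisson process. Given these times, each mRNA contributes to $X_2(T)$ an independent Poisson number of proteins with mean $\ell=\Psi(\delta)-\Psi(\sigma)$. If $m$ is the intensity measure of the positive values of $\ell$, then
$$\log\mathbb E\big[(1+s)^{X_2(T)}\big]=\int(e^{s\ell}-1)\,m(d\ell).$$
The measure $\ell\,m(d\ell)$ is finite and supported in $[0,\Psi(T)]$, so it is determined by its moments. Thus the law of $X_2(T)$ determines $m$.

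### 3.2 Fundamental limitations

**Theorem 1.** *Let $(k_r',\gamma_r',k_p',\gamma_p')$ be positive. There exist a finite $T$ and inputs such that $X_2(T)$ has the stationary protein law of the primed rates if and only if*
$$\frac{k_r}{\gamma_p}=\frac{k_r'}{\gamma_p'}\qquad\text{and}\qquad\frac{\gamma_r}{\gamma_p}=\frac{\gamma_r'}{\gamma_p'}.$$

*Proof.* We first recover both unprimed ratios from $m$, whatever the inputs are. Note that $\Psi(t)=\Psi(0)e^{\gamma_pt}$ for $t\le0$, with $\Psi(0)>0$.

The expected number of mRNAs alive at some time in $[0,T]$ is finite. The mRNAs that die before time $0$ do so at rate $k_r$, with independent exponential lifetimes $\theta$ of parameter $\gamma_r$. For these, $\ell=\Psi(0)e^{\gamma_p\delta}(1-e^{-\gamma_p\theta})$. Therefore, as $\varepsilon\to0$,
$$m([\varepsilon,\infty))=\frac{k_r}{\gamma_p}\,\mathbb E\Big[\log_+\frac{\Psi(0)(1-e^{-\gamma_p\theta})}{\varepsilon}\Big]+O(1)=\frac{k_r}{\gamma_p}\log\frac1\varepsilon+O(1).$$

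Next, $\ell\ge\Psi(T)-\varepsilon$ holds whenever $\Psi(\sigma)\le\varepsilon$ and $\delta\ge T$. For small $\varepsilon$, it implies $\Psi(\sigma)\le\varepsilon$ and $\delta\ge-1$. Each of these two sets of pairs $(\sigma,\delta)$ has intensity equal to a positive multiple of $(\varepsilon/\Psi(0))^{\gamma_r/\gamma_p}$, the multiple being independent of $\varepsilon$. Hence $\Psi(T)$ is the top of the support of $m$, and
$$\lim_{\varepsilon\to0}\frac{\log m([\Psi(T)-\varepsilon,\Psi(T)])}{\log\varepsilon}=\frac{\gamma_r}{\gamma_p}.$$
The same two formulas apply to the primed stationary regime. This proves necessity.

Conversely, suppose that the ratios agree. Multiplying all primed rates by one constant does not change their stationary law, so we may assume that only $k_p'$ differs from its unprimed value. Let $\beta:=T^{-1}\log(k_p/k_p')$, with $T$ so large that $\gamma_p+\beta>0$. Keep $k_r$ and $\gamma_r$ constant, and apply $k_p(t)=k_pe^{-\beta t}$ and $\gamma_p(t)=\gamma_p+\beta$. Then $W(s)=k_p'e^{-\gamma_p(T-s)}$ for all $s\le T$, exactly as in the primed stationary regime. ◇

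**Corollary 2.** *Suppose that $k_p$ and $\gamma_p$ are fixed and that $k_r$ and $\gamma_r$ are the inputs, as in [2]. Starting from the stationary regime of one admissible mean and variance set-point, the protein never attains the stationary law of a different one.*

*Proof.* Different set-points have different equilibrium values of $(k_r,\gamma_r)$. ◇

## 4 Finite-time control of the gene expression network with dimerization

### 4.1 The model

Consider the network
$$\emptyset\xrightarrow{u}\boldsymbol X_1,\qquad \boldsymbol X_1+\boldsymbol X_1\xrightarrow{b}\boldsymbol X_2,\qquad \boldsymbol X_1\xrightarrow{\gamma_1}\emptyset,\qquad \boldsymbol X_2\xrightarrow{\gamma_2}\emptyset,$$
with $b,\gamma_1,\gamma_2>0$ and dimerization propensity $\frac b2X_1(X_1-1)$. We choose the unit of time so that $b=2$, and write $a:=\gamma_1$. Initial laws are assumed to have finite means.

The means $x_i:=\mathbb E[X_i]$ and the generating function $G:=G_{X_1}$ satisfy
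$$\dot x_1=u-ax_1-2\mathbb E[X_1(X_1-1)],\qquad \dot x_2=\mathbb E[X_1(X_1-1)]-\gamma_2x_2,\tag{2}$$
$$\partial_tG=(1-z)\big(zG''+aG'-2uG\big).$$
Our choice of the variable $z$ reflects the known thinning relation between annihilating and coalescing particles [14].

For a constant input $u^*>0$, let $\kappa:=2u^*$, $d_k:=k(k+a-1)$ and
$$g(z):=\sum_{k\ge0}g_kz^k,\qquad g_k:=\frac{\kappa^k}{Z\,d_1\cdots d_k},$$
where $Z$ is chosen so that $g(1)=1$. Then $zg''+ag'=\kappa g$. So $g$ generates the stationary monomer law $\pi$, which is the mixture of the binomial laws $\mathrm{Bin}(k,\frac12)$ with weights $g_k$. This Bessel-type solution is classical; see [15].

The stationary dimer mean is $\sum_kk(k-1)g_k/(4\gamma_2)$. It increases continuously from $0$ to $\infty$ with $\kappa$, so each set-point $\mu_*>0$ determines one $u^*$. We denote the mean of $\pi$ by $x_1^*$. The population is said to be **at rest from time $T$** if $u(t)=u^*$ and $x_2(t)=\mu_*$ for all $t\ge T$.

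We use the state $\zeta=(f,r)\in\mathcal W\times\mathbb R$, with norm $\|f\|+|r|$, where
$$f:=\frac{g-G}{2(1-z)},\qquad r:=x_1+2x_2-x_1^*-2\mu_* .$$
Thus $\zeta=0$ means that $X_1\sim\pi$ and $x_2=\mu_*$. With $v:=u-u^*$ and $y:=x_2-\mu_*$, the exact dynamics are
$$\dot f=-Lf+v\,\big(g-2(1-z)f\big),\qquad \dot r=-\gamma_2r+(\gamma_2-a)f(1)+v,\qquad y=\frac{r-f(1)}2,\tag{3}$$
where
$$Lf:=-(z\partial_z^2+a\partial_z-\kappa)\big[(1-z)f\big].$$

### 4.2 Main difficulties

Without dimerization, the difference between the variance and the mean of $X_1$ decays like $e^{-2\gamma_1t}$ under every input. The stationary Poisson law is then unreachable from most initial laws. Any positive result must therefore exploit the coupling that makes the moment equations open.

We have to show that none of the infinitely many modes of (3) is decoupled from the input, at any value of the rates. We also need lower bounds on the couplings. These decay faster than every power of the eigenvalues, because $g$ lies in the domain of every power of $L$. Finally, the state is not measured, and it is multiplied by the input.

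### 4.3 Preliminary results

Let $H:=L^2((0,1),\omega\,dz)$ with $\omega(z):=z^{a-1}(1-z)$, and denote its inner product by $\langle\cdot,\cdot\rangle$. Then
$$L=L_0+\kappa(1-z),\qquad L_0f=-\omega^{-1}\big(z^a(1-z)^2f'\big)'+af,$$
and
$$Lz^k=-d_kz^{k-1}+(d_{k+1}+\kappa)z^k-\kappa z^{k+1}.\tag{4}$$
The orthonormal Jacobi polynomials $P_k$ of $H$ satisfy $L_0P_k=d_{k+1}P_k$. We take for $L_0$ its self-adjoint closure from the polynomials. Integration by parts shows that its domain contains $C^2[0,1]$. The operator $L$ is self-adjoint on the same domain and has compact resolvent.

**Lemma 3.** *The semigroup $e^{-tL}$ restricts to a strongly continuous semigroup $S_t$ on $\mathcal W$, and $\|S_t\|\le e^{-at}$. Let $\mathcal S_t$ be the semigroup of (3) with $v=0$, and put $B:=(g,1)$ and $N\zeta:=(-2(1-z)f,0)$. For every input,*
$$\zeta(t)=\mathcal S_t\zeta(0)+\int_0^t\mathcal S_{t-s}\big(B+N\zeta(s)\big)v(s)\,ds,\qquad \|\zeta(t)\|\le C\big(\|\zeta(0)\|+t\|v\|_\infty\big).\tag{5}$$

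*Proof.* By (1), the function $(2z-1)^k$ represents the difference between the Dirac laws at $k+1$ and $k$. Run the monomer chains from these two states under the input $u^*$, sharing all productions and all reactions among their common molecules. The extra molecule is degraded at rate $a$, after which the chains agree. If it dimerizes, the difference between the chains changes sign and keeps modulus one. Their expected distance is therefore $e^{-at}$.

By linearity, the master equation induces a semigroup $S_t$ on $\mathcal W$ with $\|S_t\|\le e^{-at}$. It is continuous at $t=0$ on polynomials, hence strongly continuous.

When $f$ is a polynomial, the copy numbers involved are bounded by a constant plus a Poisson variable. Then $S_tf$ is smooth on $[0,\infty)\times[0,1]$ and solves $\dot f=-Lf$, so it equals $e^{-tL}f$. The equality extends to $\mathcal W$ by density.

Changing the production rate by $v$ is a bounded perturbation of the master equation, represented in $\mathcal W$ by $vG$. Variation of constants gives the identity in (5). The inequality follows because $\mathcal S_t$ is uniformly bounded and $B+N\zeta=(G,1)$ has norm $2$. ◇

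Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$, with real orthonormal eigenfunctions $\psi_n$. The next result is the core of the argument.

**Proposition 4.** *The eigenvalues are simple, $\lambda_1>a$, and $d_n\le\lambda_n\le d_n+\kappa$. The eigenfunctions are entire and satisfy*
$$\|\psi_n\|\le(n+1)^{Cn},\qquad\psi_n(1)^2\ge a,\qquad p_n:=\psi_n(1)\langle g,\psi_n\rangle\ge(n+1)^{-Cn},\tag{6}$$
*where the norm is that of $\mathcal W$. Moreover, $\sum_np_n=1$.*

*Proof.* **Step 1: eigenvalues.** The min-max principle gives the two-sided bound, and $\lambda_1\ge a+\kappa\langle(1-z)\psi_1,\psi_1\rangle>a$. If $L\psi=\lambda\psi$, then (4) determines all the moments $\langle\psi,z^k\rangle$ from $\langle\psi,1\rangle$, because $d_0=0$ and $\kappa\ne0$. Each eigenvalue is therefore simple.

**Step 2: a commuting operator.** Define
$$(Kf)(z):=\int_0^1g(z\xi)f(\xi)\,\omega(\xi)\,d\xi=\sum_kg_k\langle f,z^k\rangle z^k .$$
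From $zg''+ag'=\kappa g$ we compute
$$L_z\big[g(z\xi)\big]=\big(a+\kappa(1-z)(1-\xi)\big)g(z\xi)+2z\xi\,g'(z\xi).$$
The right-hand side is symmetric in $z$ and $\xi$, so it also equals $L_\xi[g(z\xi)]$. Hence $LK\psi_n=\lambda_nK\psi_n$. By simplicity,
$$K\psi_n=\nu_n\psi_n,\qquad\nu_n=\sum_kg_k\langle\psi_n,z^k\rangle^2>0 .$$
It follows that $\psi_n$ is entire and $\|\psi_n\|\le C/\nu_n$. Evaluating at $z=1$ gives
$$\langle g,\psi_n\rangle=\nu_n\psi_n(1),\qquad p_n=\nu_n\psi_n(1)^2 .$$

**Step 3: a lower bound on $\nu_n$.** We have
$$\sum_kd_{k+1}\langle\psi_n,P_k\rangle^2=\langle L_0\psi_n,\psi_n\rangle\le d_n+\kappa .$$
Choose an integer $M\le Cn$ with $d_{M+1}\ge2(d_n+\kappa)$. Then some $k<M$ satisfies $\langle\psi_n,P_k\rangle^2\ge1/(2M)$.

In the recurrence $zP_k=\alpha_{k+1}P_{k+1}+\beta_kP_k+\alpha_kP_{k-1}$, we have $|\beta_k|\le1$, $\alpha_k>0$ and $\alpha_k\to1/4$. The absolute values of the monomial coefficients of $P_k$ therefore sum to at most $C^{k+1}$. Consequently, $|\langle\psi_n,z^j\rangle|\ge C^{-M}$ for some $j<M$. Since $g_j\ge(M+1)^{-CM}$, we obtain $\nu_n\ge(n+1)^{-Cn}$.

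**Step 4: a lower bound on $|\psi_n(1)|$.** The function $F:=(1-z)\psi_n$ satisfies
$$(z^aF')'=z^{a-1}\Big(\kappa-\frac{\lambda_n}{1-z}\Big)F .$$
Multiply by $2zF'+aF$ and integrate over $(0,1)$. The left side gives $F'(1)^2-\int z^aF'^2$. The right side gives
$$\int_0^1\Big(\kappa-\frac{\lambda_n}{1-z}\Big)(z^aF^2)'\,dz=\lambda_n\int_0^1z^a\psi_n^2\,dz\ge0 .$$
Hence $\psi_n(1)^2=F'(1)^2\ge\int z^aF'^2=\langle L_0\psi_n,\psi_n\rangle\ge a$. This completes (6).

**Step 5: the sum.** Since $\lambda_n\ge cn^2$, the expansion
$$S_tf=\sum_{n\ge1}e^{-\lambda_nt}\langle f,\psi_n\rangle\psi_n\tag{7}$$
converges in the operator norm of $\mathcal W$ for every $t>0$. In particular, $(S_tg)(1)=\sum_np_ne^{-\lambda_nt}$. Letting $t\to0$ gives $\sum_np_n=g(1)=1$. ◇

All monomer modes are thus coupled to the input. The dimer adds one mode, which can be cancelled by a zero of the transfer function. We call the set-point **singular** if $\gamma_2$ is not an eigenvalue of $L$ and
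$$\Gamma:=\sum_{n\ge1}p_n\frac{\lambda_n-a}{\lambda_n-\gamma_2}=0 .$$
Otherwise we call it **regular**. Singular cases exist: for fixed $a$ and $\kappa$, the sum runs from $-\infty$ to $+\infty$ as $\gamma_2$ moves between two consecutive eigenvalues.

**Proposition 5.** *For fixed $b,\gamma_1,\gamma_2$, at most finitely many set-points are singular. If $\gamma_2\le\gamma_1$, none is.*

*Proof.* We have $\Gamma>0$ whenever $\gamma_2<\lambda_1$. This proves the second claim.

Next, $\lambda_1\to\infty$ as $\kappa\to\infty$. Otherwise, compactness of the resolvent of $L_0$ would give a sequence of first eigenfunctions converging in $H$ to a unit vector $\psi$ with $\langle(1-z)\psi,\psi\rangle=0$, which is impossible. Fix $\kappa_0$ such that $\lambda_1>\gamma_2$, and hence $\Gamma>0$, for all $\kappa\ge\kappa_0$.

Now regard $-L=-L_\kappa$ as the generator of $S_t$ on $\mathcal W$. By (7), $L_\kappa$ has compact resolvent and spectrum $\{\lambda_n\}$. Taking the Laplace transform of $(S_tg)(1)$ and continuing analytically gives
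$$\Gamma=1+(\gamma_2-a)\big[(L_\kappa-\gamma_2)^{-1}g\big](1).$$
Since $L_\kappa=L_{\kappa_0}+(\kappa-\kappa_0)(1-z)$, the analytic Fredholm theorem shows that $(L_\kappa-\gamma_2)^{-1}$ is meromorphic in $\kappa\in\mathbb C$. So is $g$. Thus $\Gamma$ is meromorphic in $\kappa$ and not identically zero, and it has finitely many zeros in $[0,\kappa_0]$. ◇

Put $\lambda_0:=\gamma_2$ and $h_n(t):=e^{-\lambda_nt}$ for $n\ge0$. In the **resonant** case, where $\gamma_2=\lambda_l$ for some $l\ge1$, we set $h_0(t):=te^{-\gamma_2t}$ instead. The next lemma is a version of the classical construction of biorthogonal functions [11], carried out with a Gevrey function as in [16].

**Lemma 6.** *For every $\tau\in(0,1]$ there are continuous functions $q_n$, $n\ge0$, supported in $[\tau/4,\tau/2]$, such that*
$$\int q_nh_k\,dt=\delta_{nk},\qquad\|q_n\|_\infty\le e^{C/\tau^2}(n+1)^{Cn}e^{\lambda_n\tau/2}.\tag{8}$$

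*Proof.* For $n\ge0$, let $\Pi_n(s):=\prod_{k\ge1,\,k\ne n}(1-s/\lambda_k)$. Since $\lambda_k\ge ck^2$, comparison with the product formula for $\sinh$ bounds the coefficient of $s^j$ in $\Pi_n$ by $C^j/(2j)!$, uniformly in $n$.

Fix $\chi\ge0$ with integral one, supported in $[\frac14,\frac12]$, such that $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$. A multiple of $\exp(-[(t-\frac14)(\frac12-t)]^{-2})$ on that interval will do. Put $\chi_\tau(t):=\chi(t/\tau)/\tau$ and $Q_n:=\Pi_n(d/dt)\chi_\tau$. Then
$$\|Q_n\|_\infty\le\sum_j\frac{(C/\tau)^{j+1}}{\sqrt{j!}}\le e^{C/\tau^2},\qquad\int Q_n(t)e^{-st}\,dt=\Pi_n(s)\hat\chi_\tau(s),$$
where $\hat\chi_\tau$ is the Laplace transform of $\chi_\tau$. It satisfies $\hat\chi_\tau(s)\ge e^{-s\tau/2}$ for $s\ge0$.

We claim that $|\Pi_n(\lambda_n)|\ge(n+1)^{-Cn}$ for $n\ge1$. The eigenvalue gaps are positive and tend to infinity, so they are bounded below. At most $Cn$ factors have $\lambda_k<2\lambda_n$, and each has modulus at least $c/n^2$. The product of the others is at least $\exp(-2\lambda_n\sum_{k>n}\lambda_k^{-1})\ge e^{-Cn}$. This proves the claim.

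Finally, $\int Q_0h_0$ equals $\Pi_0(\gamma_2)\hat\chi_\tau(\gamma_2)$ in the nonresonant case and $-\Pi_0'(\gamma_2)\hat\chi_\tau(\gamma_2)$ in the resonant case. In both cases its modulus is at least $c$. Let $\tilde q_n:=Q_n/\int Q_nh_n$. The functions $q_0:=\tilde q_0$ and $q_n:=\tilde q_n-q_0\int\tilde q_nh_0$, $n\ge1$, satisfy (8). ◇

We will also use the following consequence of $n\log(n+1)\le Cn^{4/3}$ and $\lambda_n\ge cn^2$. For every $C$ there is a $C'$ such that
$$\sum_{n\ge0}(n+1)^{Cn}e^{-\lambda_n\tau/2}\le e^{C'/\tau^2},\qquad0<\tau\le1.\tag{9}$$

**Lemma 7.** *Let $y$ be the output of (3) with $v=0$ and initial state $\zeta=(f,r)\in\mathcal W\times\mathbb R$.*

1. *There are bounded linear functionals $\eta_n$ such that $y(t)=\sum_{n\ge0}\eta_n(\zeta)h_n(t)$, locally uniformly for $t>0$. In particular, $\eta_n(\zeta)=\int_0^\tau q_ny\,dt$.*
2. *If $\eta_n(\zeta)=0$ for all $n\ge0$, then $\zeta=0$.*
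3. *We have $\|\mathcal S_1\zeta\|\le C\sup_{[0,1]}|y|$.*
4. *Let $\rho_n:=\eta_n(B)$. Then $|\rho_n|\ge(n+1)^{-Cn}$ for all $n\ge1$ with $\lambda_n\ne\gamma_2$. Moreover, $\rho_0\ne0$ if and only if the set-point is regular.*

*Proof.* Insert (7) into the equation for $r$ and solve term by term on $t>0$. This gives the expansion, with
$$2\eta_n(\zeta)=\frac{\lambda_n-a}{\gamma_2-\lambda_n}\,\psi_n(1)\langle f,\psi_n\rangle\qquad(n\ge1,\ \lambda_n\ne\gamma_2).\tag{10}$$
In the resonant case we also have
$$2\eta_0(\zeta)=(\lambda_l-a)\,\psi_l(1)\langle f,\psi_l\rangle.\tag{11}$$
In both cases the remaining coefficient multiplies $e^{-\gamma_2t}$. Evaluating the expansion at $t=1$ shows that it is a bounded functional. This proves statement 1.

If all the coefficients vanish, then (6), (10) and (11) give $f=0$. Then $y(t)=re^{-\gamma_2t}/2$, so $r=0$. This proves statement 2.

The same formulas give $|\langle f,\psi_n\rangle|\le C|\eta_n(\zeta)|$, with $\eta_0$ in place of $\eta_l$ at resonance. Using (6)–(9) with $\tau=1$, we get $\|S_1f\|\le C\sup_{[0,1]}|y|$. The second component of $\mathcal S_1\zeta$ is $2y(1)+(S_1f)(1)$, which proves statement 3.

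For $\zeta=B$, (10) reads $2\rho_n=p_n(\lambda_n-a)/(\gamma_2-\lambda_n)$, and (6) gives the lower bound. At resonance, $2\rho_0=(\lambda_l-a)p_l\ne0$. Otherwise $\sum_n|\rho_n|<\infty$ and $y(0)=(1-g(1))/2=0$, so $2\rho_0=-2\sum_{n\ge1}\rho_n=\Gamma$. ◇

**Corollary 8.** *Suppose that $u=u^*$ on a time interval $[T,T']$ with $T'>T$. Then $x_2=\mu_*$ on this interval if and only if $X_1(T)\sim\pi$ and $x_2(T)=\mu_*$.*

*Proof.* If $y$ vanishes on the interval, statements 1 and 2 of Lemma 7, with $\tau\le T'-T$, give $\zeta(T)=0$. The converse follows from (5). ◇

Bringing the dimer mean to rest therefore requires exact control of the whole monomer distribution.

### 4.4 Local finite-time stabilization

The controller works in stages. In the first half of a stage it applies $u^*$ and records the tracking error. In the second half it applies a correction that is linear in this record.

**Lemma 9.** *Let the set-point be regular. There is a constant $C_0>0$ with the following property. For every $\tau\in(0,1]$ there is a continuous kernel $k_\tau$ such that the input*
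$$v=0\ \text{ on }[0,\tau],\qquad v(t)=-\int_0^\tau k_\tau(t,s)\,y(s)\,ds\ \text{ on }[\tau,2\tau]$$
*satisfies $\|v\|_\infty\le e^{C_0/\tau^2}\|\zeta(0)\|$. If $\|v\|_\infty\le u^*$, so that this input is admissible, then*
$$\|\zeta(2\tau)\|\le e^{C_0/\tau^2}\|\zeta(0)\|^2 .$$

*Proof.* Write $\eta_n$ for $\eta_n(\zeta(0))$. Since $v=0$ on $[0,\tau]$, these numbers are recovered exactly as $\int_0^\tau q_ny$. We look for a correction $v(t)=\sum_{n\ge0}v_nq_n(2\tau-t)$ that cancels the linear part of (5), namely
$$\zeta^{\rm lin}:=\mathcal S_{2\tau}\zeta(0)+\int_0^\tau\mathcal S_sB\;v(2\tau-s)\,ds .$$

In the nonresonant case, uniqueness of the expansion in Lemma 7 gives $\eta_n(\mathcal S_t\zeta)=e^{-\lambda_nt}\eta_n(\zeta)$. Hence $\eta_n(\zeta^{\rm lin})=e^{-2\lambda_n\tau}\eta_n+\rho_nv_n$. We choose $v_n:=-e^{-2\lambda_n\tau}\eta_n/\rho_n$, which corresponds to
$$k_\tau(t,s)=\sum_{n\ge0}\frac{e^{-2\lambda_n\tau}}{\rho_n}\,q_n(2\tau-t)\,q_n(s).\tag{12}$$
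By (8), (9) and Lemma 7, this series converges uniformly and is bounded by $e^{C/\tau^2}$.

In the resonant case the only change is that $\eta_l(\mathcal S_t\zeta)=e^{-\gamma_2t}(\eta_l(\zeta)+t\eta_0(\zeta))$. We then determine $v_l$ and $v_0$ from
$$\rho_0v_l=-e^{-2\gamma_2\tau}\eta_0,\qquad\rho_0v_0+\rho_lv_l=-e^{-2\gamma_2\tau}(\eta_l+2\tau\eta_0).$$
This system is solvable because $\rho_0\ne0$. It replaces two terms of (12) and preserves the bound.

In both cases all the functionals $\eta_n$ vanish on $\zeta^{\rm lin}$, so $\zeta^{\rm lin}=0$. Also $\|v\|_\infty\le e^{C/\tau^2}\|\zeta(0)\|$. Only the bilinear term of (5) remains, and
$$\|\zeta(2\tau)\|\le C\|v\|_\infty\big(\|\zeta(0)\|+\|v\|_\infty\big)\le e^{C/\tau^2}\|\zeta(0)\|^2.\qquad◇$$

**Theorem 10.**

*(a) Let the set-point be regular. There is a constant $C_1$ such that, for every $T\in(0,1]$, there is a kernel $k(t,s)$, vanishing for $t\ge T$, with the following property. Under the control law*
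$$u(t)=\varphi\Big(u^*+\int_0^tk(t,s)\,[\mu_*-x_2(s)]\,ds\Big),\tag{13}$$
*every initial law with $e^{C_1/T^2}\|\zeta(0)\|\le\min\{u^*,\frac12\}$ gives*
$$\|u-u^*\|_\infty\le e^{C_1/T^2}\|\zeta(0)\|,\qquad X_1(t)\sim\pi\ \text{ and }\ x_2(t)=\mu_*\ \text{ for all }t\ge T .$$

*(b) Let the set-point be singular and fix $T>0$. There is a $c_T>0$ such that, for small $\varepsilon>0$, every input that brings $\zeta(0)=(0,\varepsilon)$ to rest by time $T$ has $\|u-u^*\|_\infty\ge c_T\sqrt\varepsilon$.*

Regularity is thus necessary and sufficient for reaching rest in a fixed time with an effort proportional to the initial error.

*Proof.* (a) Split $[0,T)$ into consecutive stages of lengths $2\tau_j$, where $\tau_j:=T/(2j(j+1))$ and $j\ge1$. On stage $j$, use the time-shifted kernel $k_{\tau_j}$, and set $k=0$ elsewhere. Each correction depends only on the preceding half-stage, so the closed loop is well defined.

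Let $\zeta_j$ be the state at the end of stage $j$, with $\zeta_0:=\zeta(0)$. Put $A_j:=e^{C_0/\tau_j^2}$ and
$$D:=\prod_{j\ge1}A_j^{2^{1-j}}=e^{C_1/T^2},\qquad C_1:=8C_0\sum_{j\ge1}2^{-j}j^2(j+1)^2 .$$
As long as the inputs are admissible, Lemma 9 gives $\|\zeta_j\|\le A_j\|\zeta_{j-1}\|^2$, and hence
$$\|\zeta_j\|\le\|\zeta_0\|^{2^j}\prod_{i\le j}A_i^{2^{j-i}}.$$
The correction on stage $j$ is therefore bounded by
$$A_j\|\zeta_{j-1}\|\le(D\|\zeta_0\|)^{2^{j-1}}\le D\|\zeta_0\|\le u^*.$$
By induction, all the inputs are admissible and $\varphi$ is never active. Since $D\|\zeta_0\|\le\frac12$, we have $\zeta_j\to0$. Continuity gives $\zeta(T)=0$, and the state stays at zero because $v=0$ afterwards.

(b) Here $\eta_0(B)=0$, $\eta_0(\zeta(0))=\varepsilon/2$ and $\eta_0\circ\mathcal S_t=e^{-\gamma_2t}\eta_0$. By Corollary 8, rest requires $\zeta(T)=0$. Applying $\eta_0$ to (5) gives
$$\varepsilon\le C_T\|v\|_\infty\big(\varepsilon+\|v\|_\infty\big),$$
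where $C_T$ does not depend on $\varepsilon$ or $v$. The claim follows. ◇

### 4.5 Global finite-time stabilization

**Theorem 11 (Main result).** *Let $b,\gamma_1,\gamma_2>0$ be given and let $\mu_*$ be a regular set-point. This excludes at most finitely many values, and none if $\gamma_2\le\gamma_1$. For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a causal feedback law, measuring only $x_2$, with the following property. For every initial law with $M_0:=\mathbb E[X_1(0)+2X_2(0)]<\infty$, the input satisfies $\|u-u^*\|_\infty\le\varepsilon$, and*
$$u(t)=u^*,\qquad X_1(t)\sim\pi,\qquad x_2(t)=\mu_*\qquad\text{for all }\ t\ge\frac{\log(1+M_0)}{\gamma_2}+C_\varepsilon .$$
*If $X_1(0)=0$, no input brings the population to rest before time $\gamma_2^{-1}\log(M_0/(2\mu_*))$. The worst-case settling time is therefore optimal up to an additive constant.*

*Proof.* **The controller.** Fix $\delta>0$. Apply $u^*$ until the first integer $j\ge1$ for which $\sup_{[j-1,j]}|y|\le\delta$. From time $j$ on, apply the time-shifted law (13) with $T=1$.

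By statement 3 of Lemma 7, $\|\zeta(j)\|\le C\delta$. Choose $\delta$ so that $e^{C_1}C\delta\le\min\{\varepsilon,u^*,\frac12\}$. Theorem 10 then gives the bound on the input and $\zeta(t)=0$ for $t\ge j+1$.

**The waiting time.** Consider the trajectory under the constant input $u^*$. Equation (2) and Jensen's inequality give
$$\dot x_1\le u^*+2x_1-2x_1^2 .$$
Comparison with this Riccati equation shows that $x_1(1)\le C$, independently of the initial law. By (1) and Lemma 3, the component $f$ then has norm at most $Ce^{-a(t-1)}$ at every time $t\ge1$.

The derivative of $x_1+2x_2$ is at most $u^*$, so $|r(1)|\le M_0+C$. For $t\ge1$, (3) now yields
$$|r(t)|\le(M_0+C)e^{-\gamma_2(t-1)}+C\int_1^te^{-\gamma_2(t-s)}e^{-a(s-1)}\,ds .$$
The integral tends to zero and does not depend on the initial law. Hence $|y(t)|\le\delta$ for all $t\ge\gamma_2^{-1}\log(1+M_0)+C_\delta$, which bounds $j$ as required.

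**The lower bound.** By (2), every input gives $x_2(t)\ge e^{-\gamma_2t}x_2(0)$. When $X_1(0)=0$, we have $x_2(0)=M_0/2$. ◇

If only the monomer is to be controlled, there are no exceptional set-points and the time is uniform.

**Corollary 12.** *For all $b,\gamma_1,u^*,\varepsilon>0$ there are a time $T$ and a causal feedback law, measuring only $x_1$, such that $\|u-u^*\|_\infty\le\varepsilon$, and $u(t)=u^*$ and $X_1(t)\sim\pi$ for all $t\ge T$. The same $T$ works for every initial law with finite mean.*

*Proof.* Drop the component $r$ and the index $n=0$, and take $y:=f(1)=x_1-x_1^*$. Statements 1–3 of Lemma 7 hold with $\eta_n(f)=\psi_n(1)\langle f,\psi_n\rangle$. Now $\rho_n=p_n$, which is bounded below in (6). The proofs of Lemma 9, Theorem 10(a) and Theorem 11 then apply without any regularity assumption. The waiting time is uniform because $\|f\|\le Ce^{-a(t-1)}$ at every time $t\ge1$. ◇

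### 4.6 Example

The dimerization example in [2] has $b=3$, $\gamma_1=2$ and $\gamma_2=1$. Since $\gamma_2\le\gamma_1$, every set-point is regular, including the value $\mu_*=5$ used there. In the original time unit, Theorem 11 brings the population to rest by time $\log(1+M_0)+C_\varepsilon$. From then on the monomer variance, which [2] treats as a disturbance, equals its stationary value exactly, as do all higher monomer moments.

### 4.7 Concluding remarks

Unlike an integral controller, the law (13) needs the rates and an exact measurement of the mean. Our bound on its kernel diverges as $t\to T$, and no robustness to noise or parameter error is claimed. Stopping after $j$ stages gives a bounded kernel and, under the assumptions of Theorem 10(a), a residual state of norm at most $2^{-2^j}$.

The results cover the monomer law and the dimer mean. We have not determined whether higher dimer moments can be settled at the same time, or whether singular set-points can be reached with the larger inputs that Theorem 10(b) leaves possible.
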